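# A SHORT CONSISTENCY PROOF FOR THE GINI SPLIT POINT

Claude

*Autonomous unpublished manuscript*

*Abstract:* Loh and Shih (1997) showed that, for two classes with equal priors, the split point found by exhaustive search with the Gini index converges almost surely to the best population split. This article proves their theorem from one monotonicity inequality and the strong law for relative frequencies, with no use of uniform convergence. The class distribution functions are assumed continuous and the best population split unique. The density and tail conditions of the original statement are not needed. The argument extends to several classes and to linear combination splits when hyperplanes have probability zero.

*Key words and phrases:* Classification trees, exhaustive search, node impurity, strong consistency.

## 1. Introduction

A classification tree divides a node on an ordered variable $X$ by asking whether $X\le x$. In the exhaustive search method of CART (Breiman, Friedman, Olshen and Stone (1984)), the point $x$ is chosen to give the largest decrease in impurity in the learning sample. The chosen point is random, and a basic question is whether it settles down as the sample grows.

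Consider two classes with equal priors and distribution functions $F_1$ and $F_2$, and put $\bar F=(F_1+F_2)/2$. A node with class proportions $p$ and $1-p$ has Gini impurity $p(1-p)$. If $i_1(x)$ and $i_2(x)$ are the impurities of the left and right subnodes, the split at $x$ decreases the impurity by

$$\Delta(x)=1/4-\bar F(x)\,i_1(x)-[1-\bar F(x)]\,i_2(x), \tag{1}$$

where a subnode of probability zero contributes nothing. Let $\hat F_j$ be the empirical distribution function of the first $n$ terms of an i.i.d. sequence from $F_j$. Replacing $F_j$ by $\hat F_j$ throughout (1) gives the sample criterion $\Delta_n$. It takes finitely many values, and $\hat x_e$ denotes any point at which it is largest. We prove the following.

**Theorem.** *If $F_1$ and $F_2$ are continuous and $\Delta$ has a unique maximizer $x_e$ on the real line, then $\hat x_e\to x_e$ almost surely.*

This result is due to Loh and Shih (1997, Section 5.1). Their paper has no numbered theorems, and its findings on variable selection bias rest on simulation. We take this result as its main theorem because it is the general statement for which a proof is written out. They also assume that the classes have continuous densities that agree at exactly one point, and that

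$$\Delta(x_e)>\limsup_{|x|\to\infty}\Delta(x). \tag{2}$$

Their argument is brief in print, but it depends on three separate steps:

1. *Uniform convergence of the distribution functions.* This is the Glivenko-Cantelli theorem.
2. *Uniform convergence of the criterion.* They write $\Delta=(F_1-F_2)^2/[16\bar F(1-\bar F)]$ and infer that $\sup_x|\Delta_n(x)-\Delta(x)|\to0$. The inference is correct, but the denominator tends to zero in both tails, so it needs a justification that is left to the reader.
3. *Passage to the maximizers.* A three-term decomposition gives $\Delta(\hat x_e)\to\Delta(x_e)$. Condition (2) and an implicit compactness argument then give $\hat x_e\to x_e$.

Later studies of least squares split points use empirical process methods (Bühlmann and Yu (2002), Banerjee and McKeague (2007), Ishwaran (2015)). The first two also obtain cube-root rates under smoothness conditions. Ta and Vu (2026) control the Gini criterion by a Lipschitz estimate in order to approximate splits in data streams.

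The proof given here (i) uses no probability result except the strong law for relative frequencies, (ii) replaces both uniformity steps and the decomposition by a one-line inequality, and (iii) treats the tails like any other part of the line.

Its two ingredients are known. The inequality says that discarding the cases inside an interval gives a bound valid for every split in that interval. This is a pruning device in algorithms for optimal trees. The closest version we know is the bound $W_0$ of Mazumder, Meng and Wang (2022), and Elomaa and Rousu (1999) give earlier pruning bounds for impurity criteria. The plan of bounding a criterion over a neighborhood and then shrinking the neighborhood comes from Wald (1949). Our contribution is to combine the two for this problem.

Section 2 contains the whole proof. Section 3 extends it to linear combination splits, Section 4 compares the limit with that of the QUEST split of Loh and Shih, and Section 5 gives an example. Throughout, distribution functions are defined on the compact space $[-\infty,\infty]$, with values 0 and 1 at the ends.

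## 2. Split Point for an Ordered Variable

### 2.1. A bound for an interval of splits

A node that receives a fraction $u$ of the first class and a fraction $v$ of the second has probability $(u+v)/2$ and impurity $uv/(u+v)^2$. The product of these is

$$h(u,v)=\frac{uv}{2(u+v)}=\frac{1}{2(1/u+1/v)},$$

with $h=0$ when $uv=0$. The last expression shows that $h$ is nondecreasing in each argument. It is continuous on $[0,1]^2$, including the origin, because $0\le h(u,v)\le(u+v)/8$. Define

$$D(a,b)=1/4-h\big(F_1(a),F_2(a)\big)-h\big(1-F_1(b),1-F_2(b)\big),$$

and define $D_n$ in the same way from $\hat F_1$ and $\hat F_2$. Then $\Delta(x)=D(x,x)$ and $\Delta_n(x)=D_n(x,x)$. Since $h$ and the $\hat F_j$ are nondecreasing,

$$\Delta_n(x)\le D_n(a,b)\qquad\text{whenever } a\le x\le b. \tag{3}$$

The bound $h\le(u+v)/8$ also gives $\Delta\ge0$. A unique maximizer on the real line therefore satisfies $\Delta(x_e)>0=\Delta(\pm\infty)$, and so it is the unique maximizer on $[-\infty,\infty]$.

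### 2.2. Convergence

Let $Q$ consist of the rationals, $\pm\infty$ and $x_e$. Since $Q$ is countable, the strong law shows that with probability 1,

$$\hat F_j(q)\to F_j(q)\qquad\text{for all } q\in Q,\ j=1,2. \tag{4}$$

Fix a sample sequence satisfying (4), and let $x^*\in[-\infty,\infty]$ be a limit point of $\hat x_e$. Let $[a,b]$, with $a,b\in Q$, be a neighborhood of $x^*$ in $[-\infty,\infty]$. It contains $\hat x_e$ for infinitely many $n$, and for these $n$ inequality (3) gives

$$\Delta_n(x_e)\le\Delta_n(\hat x_e)\le D_n(a,b).$$

The outer terms converge by (4) and the continuity of $h$, so $\Delta(x_e)\le D(a,b)$. Now shrink $[a,b]$ to $x^*$. Since $D$ is continuous, $\Delta(x_e)\le\Delta(x^*)$, and hence $x^*=x_e$. A sequence in $[-\infty,\infty]$ with only one limit point converges to it. This proves the theorem. $\square$

### 2.3. Remarks

Condition (2) holds automatically, since $\Delta$ is continuous on $[-\infty,\infty]$ and $\Delta(x_e)>0=\Delta(\pm\infty)$.

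The theorem covers the usual practice of searching only the mid-points between adjacent data values. Indeed, $\Delta_n$ is nonnegative, depends on $x$ only through the induced partition of the data, and vanishes when a subnode is empty. The best mid-point is therefore a global maximizer.

The uniform convergence that Loh and Shih use as an intermediate step was not needed, but it can be recovered by the classical grid argument of Pólya. For $a\le x\le b$, monotonicity gives $D_n(b,a)\le\Delta_n(x)\le D_n(a,b)$, and the same holds without the subscript $n$. Given $\epsilon>0$, continuity lets us divide $[-\infty,\infty]$ into finitely many intervals $[a,b]$ with ends in $Q$ and $D(a,b)-D(b,a)<\epsilon$. Applying (4) at these ends yields $\limsup_n\sup_x|\Delta_n(x)-\Delta(x)|\le\epsilon$.

## 3. Linear Combination Splits

Now let there be $J$ classes with fixed priors $\pi(j)$ and distributions $P_j$ on $\mathbb R^K$, each giving probability zero to every hyperplane. Let $e_1,\ldots,e_J$ be the coordinate vectors of $\mathbb R^J$. For a node $t\subset\mathbb R^K$, put

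$$S(t)=\min_{c}\ \frac12\sum_{j}\pi(j)P_j(t)\,\|e_j-c\|^2,$$

where $c$ ranges over probability vectors. If the node probability $p(t)=\sum_j\pi(j)P_j(t)$ is positive, the minimizing $c$ is the weighted mean of the $e_j$, which is the vector of posterior probabilities $p(j|t)$. Thus $S(t)=p(t)[1-\sum_jp^2(j|t)]/2$. This is the familiar least squares form of the weighted Gini impurity, scaled to agree with $h$. Because $0\le\|e_j-c\|^2\le2$, it is a nondecreasing Lipschitz function of $P_1(t),\ldots,P_J(t)$.

Let $z=(x_1,\ldots,x_K,-1)'/(1+\|x\|^2)^{1/2}$. The left subnode of a linear combination split has the form $t_\theta=\{x:\theta'z\le0\}$ for a unit vector $\theta\in\mathbb R^{K+1}$. The impurity after splitting is $I(\theta)=S(t_\theta)+S(t_\theta^c)$, and we write $I_0=\inf_\theta I(\theta)$. Define $S_n$ and $I_n$ from the first $n$ terms of an i.i.d. sequence from each class, and let $\hat\theta$ minimize $I_n$.

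For a rational vector $r$ and a rational $\delta>0$, set

$$A=\{x:r'z\le-\delta\},\qquad B=\{x:r'z>\delta\}.$$

With probability 1, $S_n\to S$ on each of these countably many sets, and $I_n\to I$ at each term of a fixed sequence along which $I$ tends to $I_0$. Fix such a sample sequence. Then $\limsup_nI_n(\hat\theta)\le I_0$.

Let $\theta^*$ be a limit point of $\hat\theta$. Given $\delta$, choose $r$ with $\|\theta^*-r\|<\delta$. Since $\|z\|=1$, every unit vector $\theta$ with $\|\theta-r\|<\delta$ satisfies $A\subset t_\theta$ and $B\subset t_\theta^c$. Hence $S_n(A)+S_n(B)\le I_n(\hat\theta)$ for infinitely many $n$, and so

$$S(A)+S(B)\le I_0.$$

The sets $A$ and $B$ differ from $t_{\theta^*}$ and $t_{\theta^*}^c$ only within $\{x:|z'\theta^*|\le2\delta\}$. As $\delta\downarrow0$, this set decreases to a hyperplane or to the empty set, so its probability under each $P_j$ tends to zero. Therefore $I(\theta^*)\le I_0$. We conclude that, *with probability 1, every limit point of $\hat\theta$ is a best population split.*

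## 4. Comparison with the QUEST Split

Loh and Shih apply their theorem to show that exhaustive search and QUEST have the same limit when the classes are mirror images. For completeness we derive this consequence too. Assume the conditions of the theorem, and suppose that

$$F_2(x_0+x)=1-F_1(x_0-x)\qquad\text{for all }x.$$

Reflection about $x_0$ interchanges the two $h$-terms of $\Delta$. Thus $\Delta(x_0+x)=\Delta(x_0-x)$, and uniqueness forces $x_e=x_0$.

Suppose also that the common class variance $\sigma^2$ is finite and that the class means $\eta_1$ and $\eta_2$ differ. By symmetry, $\eta_1+\eta_2=2x_0$. In terms of the sample means $\bar x_j$ and variances $s_j^2$, QUEST solves $\alpha x^2+\beta x+\gamma=0$, where

$$\alpha=s_1^2-s_2^2,\qquad \beta=2(\bar x_1s_2^2-\bar x_2s_1^2),\qquad \gamma=\bar x_2^2s_1^2-\bar x_1^2s_2^2+2s_1^2s_2^2\log(s_2/s_1).$$

It splits at the root nearer $\bar x_1$, or at $(\bar x_1+\bar x_2)/2$ if there is no usable root. Almost surely $\alpha\to0$, $\beta\to2\sigma^2(\eta_1-\eta_2)\ne0$ and $\gamma\to\sigma^2(\eta_2^2-\eta_1^2)$. The root

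$$-2\gamma\Big/\Big[\beta+\operatorname{sgn}(\beta)\sqrt{\beta^2-4\alpha\gamma}\Big]$$

therefore tends to $(\eta_1+\eta_2)/2=x_0$. The second root, present when $\alpha\ne0$, diverges because the roots sum to $-\beta/\alpha$. Since $(\bar x_1+\bar x_2)/2\to x_0$ as well, both methods converge almost surely to $x_0$.

Care is needed when the variances differ. The limit $(\eta_2\sigma_1+\eta_1\sigma_2)/(\sigma_1+\sigma_2)$ printed in Section 5.2 of Loh and Shih (1997) omits the logarithmic term of $\gamma$ and is not valid in general. For the classes $N(0,1)$ and $N(3,4)$ it equals 1, whereas the selected root tends to $-1+\{4+(8/3)\log2\}^{1/2}\approx1.42$. We do not treat the limit distributions discussed in their Sections 5.2 and 5.3.

## 5. An Example

To see how (3) deals with the tails, let $F_1(x)=2x-x^2$ and $F_2(x)=x^2$ on $[0,1]$. For $a,b\in[0,1]$,

$$D(a,b)=[1-a^2(2-a)-(1-b)^2(1+b)]/4.$$

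Hence $\Delta(x)=x(1-x)/4$ on $[0,1]$, so $x_e=1/2$ and $\Delta(x_e)=0.0625$. On the other hand, $D(-\infty,1/5)=D(0,1/5)=0.058$. The strong law at the two points $1/5$ and $1/2$ shows that, almost surely, $D_n(-\infty,1/5)<\Delta_n(1/2)$ for all large $n$. By (3), this single comparison excludes every split with $x\le1/5$, including those whose left subnode holds too few cases for its class proportions to be estimated.

## 6. Conclusion

Removing cases from a node cannot increase its weighted Gini impurity. All the splits in an interval can therefore be bounded using only the class counts at its two ends, and those counts obey the ordinary strong law. For continuous class distributions with a unique best split, this is enough to prove that exhaustive search is strongly consistent. The argument gives no rate of convergence; for rates under smoothness conditions, see Banerjee and McKeague (2007).
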